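# Which Voting Rules Are Bayesian Estimators?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia proved that no Bayesian estimator (BE) with finitely many parameters satisfies the strict Condorcet criterion. We strengthen this impossibility in three ways. First, it holds for every parameter space and prior, and a monotonic BE that merely includes the weak Condorcet winners in its output must be trivial. Second, we give a characterization: among neutral, unanimous, monotonic and continuous hyperplane rules, the BEs are exactly the positional scoring rules. Third, we prove an impossibility that no tie-breaking can avoid: with sufficiently many alternatives, every BE with finitely many parameters disagrees with STV on infinitely many profiles in which STV meets no tie. This settles in the negative Xia's question of whether some BE refines STV.

## 1 Introduction

A Bayesian estimator treats votes as noisy observations and elects the alternatives with the least posterior expected loss. The designer may choose the model, the prior and the loss, so one might expect almost any voting rule to arise in this way. Xia [13, Theorem 4] showed that there is a limit. With a finite parameter space, no BE outputs exactly the set of weak Condorcet winners whenever that set is non-empty.

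That theorem concerns one axiom, and the axiom is about ties. Indeed, maximin is excluded by the theorem, but has a refinement that is a BE [13, Theorem 11]. Two questions follow.

**Q1.** Which well-behaved voting rules are BEs when the parameter space and the prior are unrestricted?

**Q2.** Can a standard voting rule fail to be a BE however its ties are broken?

**Our Contributions.** Theorem 1 removes finiteness from Xia's theorem. For monotonic rules it also drops the requirement that *only* weak Condorcet winners are elected. Theorem 2 answers Q1 for neutral, unanimous, monotonic and continuous hyperplane rules: the only BEs among them are positional scoring rules, which are already maximum likelihood estimators (MLEs). Theorem 3 answers Q2 with STV, one of the rules whose refinements were left open in [13, Section 6]. Table 1 compares the statements, with $m$ the number of alternatives.

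| | Parameter space | Requirement on the BE | Conclusion |
|---|---|---|---|
| [13, Thm. 4] | finite | strict Condorcet, $m\ge3$ | impossible |
| Thm. 1(a) | arbitrary | strict Condorcet, $m\ge 3$ | impossible |
| Thm. 1(b) | arbitrary | monotonic, elects all weak Condorcet winners, $m\ge3$ | trivial |
| Thm. 2 | arbitrary | neutral, unanimous, monotonic, continuous hyperplane rule | positional scoring rule |
| Thm. 3 | finite | elects the STV winner on tie-free profiles, $m\ge m_0$ | trivial |

Table 1: Summary of results. A trivial rule elects every alternative whenever every ranking occurs in the profile. The absolute constant $m_0$ is not computed.

**Related Work and Discussions.** The decision-theoretic framework is due to Azari Soufiani et al. [1]. Conitzer and Sandholm [3] showed that scoring rules are MLEs, and that inconsistent rules, including STV, are not MLEs of the winner. Pivato [8] characterized MLE and maximum a posteriori rules as abstract scoring rules. These arguments do not apply to BEs, which need not be consistent. In Theorem 2, consistency has to be derived.

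The closest work is [13]. We borrow two ideas from it: replicating a profile isolates the most likely parameters, and ties in expected loss spread to other profiles. For finite parameter spaces, Theorem 1(a) is implicit in the proof given there. We know of no earlier result that excludes all refinements of a standard rule.

Hyperplane rules were introduced by Mossel et al. [7] as a geometric form of generalized scoring rules [15]. Lemma 5 is a version of Saari's result that plurality outcomes on different subsets can be prescribed independently [10]; see also [14]. Our view of parameters as the sites of a diagram follows Bregman Voronoi diagrams [2]. Lemma 4 is similar in spirit to Minsky and Papert's theorem on intersections of halfspaces [6].

## 2 Preliminaries

Let $\mathcal A$ be a set of $m$ alternatives and $\mathcal L$ the set of rankings of $\mathcal A$. All rules here are anonymous, so a *profile* is a nonzero vector $P\in\mathbb Z_{\ge0}^{\mathcal L}$. It is *full* if it lies in $\Omega=(0,\infty)^{\mathcal L}$. A voting rule $r$ assigns a non-empty set $r(P)\subseteq\mathcal A$ to each profile. It is *trivial* if $r(P)=\mathcal A$ for every full $P$. It *refines* $r'$ if $r(P)\subseteq r'(P)$ for all $P$.

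Write $w_P(a,b)$ for the majority margin of $a$ over $b$. Alternative $a$ is a *weak Condorcet winner* if $w_P(a,b)\ge0$ for all $b\ne a$, and a *Condorcet winner* if these inequalities are strict. McGarvey's construction [5] realizes any antisymmetric table of even margins. Adding one copy of every ranking leaves the margins unchanged.

A rule $r$ satisfies

- *inclusiveness*, if $r(P)$ contains every weak Condorcet winner;
- the *strict Condorcet criterion* [4], if $r(P)$ equals the set of weak Condorcet winners whenever there is one;
- the *Condorcet criterion*, if a Condorcet winner is always the unique winner;
- *neutrality*, if it commutes with renaming the alternatives;
- *unanimity*, if $r(P)=\{a\}$ whenever all votes rank $a$ first;
- *monotonicity*, if a winner still wins after being raised in some votes;
- *positive involvement* [11], if a winner still wins after a vote ranking it first is added;
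- *continuity*, if for all $P,Q$ we have $r(kP+Q)\subseteq r(P)$ for all large $k$;
- *consistency*, if $r(P+Q)=r(P)\cap r(Q)$ whenever this intersection is non-empty.

We call $r$ *responsive* if it satisfies monotonicity or positive involvement. We call $r$ a *hyperplane rule* if $r(P)$ depends only on the signs at $P$ of finitely many linear forms with integer coefficients.

A *scoring rule* gives $s_j$ points for position $j$ in a vote and elects the alternatives with the largest total. It is a *positional scoring rule* if $s_1\ge\dots\ge s_m$. Young [16] proved that every anonymous, neutral, consistent and continuous rule is a scoring rule. (His continuity axiom is the special case of ours in which $|r(P)|=1$.)

For $x\in\mathbb R^{\mathcal L}$ and $g\in X\subseteq\mathcal A$, let $N_x(g,X)$ be the total weight in $x$ of the rankings that place $g$ first among $X$. *STV* starts from $X=\mathcal A$ and repeatedly deletes an alternative minimizing $N_P(\cdot,X)$, until one remains. It elects every alternative that survives some such run. A profile is *tie-free* if the minimizer is unique in every round.

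**Definition 1.** A *framework* consists of a probability space $(\Theta,\rho)$, a measurable family of distributions $\pi_\theta$ on $\mathcal L$, and an integrable loss $L(\cdot,a)$ for each $a\in\mathcal A$. For $x\in\mathbb R_{\ge0}^{\mathcal L}$, with the convention $0^0=1$, let
$$E_a(x)=\int_\Theta L(\theta,a)\prod_{V\in\mathcal L}\pi_\theta(V)^{x_V}\,d\rho(\theta).$$
The *Bayesian estimator* of the framework is $r(P)=\arg\min_a E_a(P)$. It is *finite* if $\Theta$ is finite.

When the posterior exists, $E_a(P)$ is the posterior expected loss of $a$ times a positive factor that does not depend on $a$. The setting of [13] is a finite $\Theta$ with uniform $\rho$.

## 3 Weak Condorcet Winners Under Arbitrary Priors

The following lemma lets ties spread without any assumption on $\Theta$. For $S\subseteq\mathcal L$, let $\Omega_S$ be the set of nonnegative vectors with support exactly $S$.

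**Lemma 1.** *Let $W\subseteq\mathbb R^S$ be a subspace with a rational basis, and let $O\subseteq W\cap\Omega_S$ be a non-empty cone that is open in $W$. If $E_a(2P)=E_b(2P)$ for all profiles $P\in O$, then $E_a=E_b$ on $W\cap\Omega_S$.*

**Proof:** On $\Omega_S$, only parameters with $\pi_\theta(V)>0$ for all $V\in S$ contribute to $F=E_a-E_b$. Hence $F$ extends to a bounded holomorphic function on $\{x\in\mathbb C^S:\operatorname{Re}x_V>0\text{ for all }V\in S\}$.

For a profile $P\in O$, the function $t\mapsto F(2tP)$ is bounded and holomorphic on the right half-plane, and it vanishes at every positive integer. Such a function is identically zero, by the Blaschke condition [9, Theorem 15.23] applied after the map $t\mapsto(t-1)/(t+1)$. Rays through profiles are dense in $O$, so $F=0$ on $O$. By analyticity, $F=0$ on the convex set $W\cap\Omega_S$. □

**Theorem 1.** *Let $m\ge3$ and let $r$ be an inclusive BE of any framework.*

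*(a) In some profile that has a weak Condorcet winner, $r$ elects an alternative that ties with one opponent and loses to all the others. Hence no BE satisfies the strict Condorcet criterion.*

*(b) If $r$ is responsive, then it is trivial.*

**Proof:** Fix $a\neq b$. Both win in every full profile where they tie with each other and beat everyone else. Lemma 1 gives
$$E_a(P)=E_b(P)\quad\text{for every full }P\text{ with }w_P(a,b)=0.\tag{1}$$

For (a), as in [13], take a full profile with $w_P(a,b)=w_P(b,c)=0$ in which $a$ beats everyone except $b$, and $c$ loses to everyone except $b$. Then $a$ wins by inclusiveness, and $c$ wins by two applications of (1).

For (b), fix distinct $a,b,c$. Let $O$ consist of the $x\in\Omega$ for which the three margins $w_x(a,b),w_x(b,c),w_x(c,a)$ are positive, smaller than every $x_V$, and smaller than every margin of $a$, $b$ or $c$ over a fourth alternative. This is a non-empty open cone.

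Take a profile $P\in O$ with even entries and put $k=w_P(c,a)$. If $r$ is monotonic, form $P'$ by swapping the top two alternatives in $k/2$ votes that begin $c\succ a\succ b$. If $r$ satisfies positive involvement, form $P'$ by deleting $k$ votes that begin $c\succ b\succ a$. In either case $P'$ is full, $a$ is a weak Condorcet winner of $P'$, and $w_{P'}(a,c)=0$. So $c\in r(P')$ by (1), and $c\in r(P)$ by responsiveness.

By cyclic symmetry, $a,b\in r(P)$ too. Lemma 1 now gives $E_a=E_b$ on $\Omega$. Since $a$ and $b$ were arbitrary, $r$ is trivial. □

**Corollary 1.** *For $m\ge3$, no responsive and continuous BE satisfies the Condorcet criterion.*

**Proof:** If $a$ is a weak Condorcet winner of $P$ and the vote $V$ ranks $a$ first, then $a$ is the Condorcet winner of every $kP+V$. So such a BE would be inclusive, and hence trivial. A trivial rule violates the Condorcet criterion. □

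In particular, maximin, Kemeny and ranked pairs [12], with all tied winners kept, are not BEs under any prior.

## 4 A Characterization of Continuous Bayesian Estimators

We now drop all Condorcet-type assumptions.

**Theorem 2.** *Let $r$ be a unanimous, responsive and continuous hyperplane rule. If $r$ is the BE of some framework, then $r$ is consistent. If $r$ is neutral, then it is a BE if and only if it is a scoring rule. Under monotonicity, this is a positional scoring rule.*

**Proof:** Suppose $r$ is a BE. Add the coordinate functions to the linear forms defining $r$. Their sign patterns divide $\mathbb R_{\ge0}^{\mathcal L}\setminus\{0\}$ into *cells*, and rational points are dense in each cell. Extend $r$ to be constant on cells. Let
$$R_a=\{x:a\in r(x)\}\cup\{0\},\qquad R_a^\circ=\{x\in\Omega:r(x)=\{a\}\}.$$
If $Q$ is in a cell and $P$ is in its closure, then every $kP+Q$ is in that cell. Continuity therefore makes each $R_a$ closed, and so each $R_a^\circ$ is open.

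Let $T_a$ be the linear map that lifts $a$ to the top of every ranking. Then
$$x\in R_a,\ t\ge0\quad\Longrightarrow\quad x+tT_ax\in R_a.\tag{2}$$
Indeed, for a profile $P$ and positive integers $p,q$, the profile $qP+pT_aP$ arises from $(p+q)P$ by raising $a$. It also arises from $qP$ by adding votes with $a$ first. The real case follows by closedness.

*Step 1: $R_a$ is the closure of $R_a^\circ$.* Let $P\in R_a$ be a profile. The points $P+tT_aP$ with $t>0$ have a common support, and they lie in one cell when $t$ is small. Suppose $b\ne a$ wins on that cell. By (2) and Lemma 1, applied to the span of $P$ and $T_aP$, alternative $b$ wins for every rational $t>0$. Letting $t\to\infty$ gives $b\in r(T_aP)$, contrary to unanimity.

So $a$ is the unique winner for small $t>0$, and also at nearby points of $\Omega$. This proves the claim. It follows that $R_a^\circ$ is the interior of $R_a$: if $b\ne a$ won at an interior point, then $R_a$ would meet $R_b^\circ$.

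*Step 2: $R_a^\circ$ is connected.* Since $T_a^2=T_a$, the map $x\mapsto x+tT_ax$ is invertible for $t\ge0$. By (2), it maps $R_a^\circ$ into itself. Let $x,x'\in R_a^\circ$. Alternative $a$ is the unique winner on the segment $[T_ax,T_ax']$, and hence near it. So for large $t$, the segment from $x+tT_ax$ to $x'+tT_ax'$ lies in $R_a^\circ$. This connects $x$ to $x'$.

*Step 3: $R_a$ is convex.* By Step 1, $R_a$ is a union of closures of full-dimensional cells. Its boundary inside $\Omega$ is therefore covered by the closures of the codimension-one cells that have $R_a^\circ$ on one side and some $R_b^\circ$, $b\ne a$, on the other.

Let $H$ be the hyperplane spanned by such a cell. Both $a$ and $b$ win on the cell, so $E_a=E_b$ on $H\cap\Omega$ by Lemma 1. Passing from rational points to real points gives
$$H\cap\Omega\cap R_a\subseteq R_b.\tag{3}$$
Thus $R_a^\circ$ misses all these hyperplanes. Being connected, it lies in one of the open convex pieces into which they cut $\Omega$. It has no boundary point in that piece, so it equals the piece. Hence $R_a$ is a convex polyhedral cone. Taking closures in (3), the whole facet $H\cap R_a$ lies in $R_b$.

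*Step 4: $r$ is consistent.* Let $B=r(P)\cap r(Q)\neq\emptyset$. Convexity gives $B\subseteq r(P+Q)$. Suppose the inclusion is strict. Take a ball around $P+Q$ that meets only cells whose closures contain $P+Q$.

By Step 1, a generic segment in this ball and in $\Omega$ joins a point whose unique winner is in $B$ to one whose unique winner is not. Somewhere it crosses a codimension-one cell from $R_a^\circ$ to $R_b^\circ$, with $a\in B$ and $b\notin B$. The corresponding facet of $R_a$ contains $P+Q$. Since $P,Q\in R_a$, it contains $P$ and $Q$. This facet lies in $R_b$, so $b\in B$, a contradiction.

If $r$ is neutral, Young's theorem now makes it a scoring rule. If $s_j<s_{j+1}$, start from the profile with each ranking once, where everyone wins, and raise an alternative from position $j+1$ to position $j$ in one vote. It then loses. So monotonicity forces $s_1\ge\dots\ge s_m$.

Conversely, a scoring rule is the BE with $\Theta=\mathcal A$, the uniform prior, 0-1 loss, and $\pi_a(V)\propto e^{s_j}$, where $j$ is the position of $a$ in $V$ [3]. □

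Continuity cannot be omitted. For $\varphi<1/(m-1)$, the rule $\mathrm{BE}^{1,\varphi}_{\mathrm{Pair}}$ of [13] is the leximin refinement of maximin, and it meets all the other hypotheses.

**Corollary 2.** *For $m\ge3$, STV is not the BE of any framework.*

**Proof:** STV is a unanimous and continuous hyperplane rule with positive involvement. Let $P$ have four votes $a\succ b\succ c$, six votes $b\succ a\succ c$ and three votes $c\succ a\succ b$, with any other alternatives last. Obtain $Q$ by exchanging $b$ and $c$. Then $a$ wins in $P$ and in $Q$, but not in $P+Q$. □

## 5 An Impossibility Without Ties

The results above leave open the possibility of obtaining a BE by breaking ties, as happens for maximin. For STV and finite BEs, we now rule this out.

**Theorem 3.** *There is an $m_0$ such that the following holds for all $m\ge m_0$. If the output of a finite BE contains the STV winner on all but finitely many tie-free profiles, then the BE is trivial.*

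**Proof:** The idea is as follows. Where the winning region of $a$ has a corner surrounded by the winning region of $b$, the vote distributions of the model must keep away from that corner. On the other hand, a nearly tied first round of STV can lead to two different long sequences of eliminations. Getting both right forces some distribution to be close to a corner. We begin with four lemmas.

An *exponential sum* is a function $G(w)=\sum_{u\in S}\gamma_ue^{u\cdot w}$, where $S$ is a finite non-empty set of real vectors and every $\gamma_u\ne0$. An exponent $u\in S$ *leads* at $w$ if it maximizes $u\cdot w$ over $S$. It *dominates* at $w$ if it is the only leader.

**Lemma 2.** *If $G\ge0$ at the integer points of an open cone $U$, and $u$ dominates at a point of the closure $\overline U$, then $\gamma_u>0$. The same holds with both signs reversed.*

**Proof:** Domination is an open condition and is preserved by positive scaling. So $u$ dominates at an integer point $w\in U$, and $G(kw)e^{-ku\cdot w}\to\gamma_u$ as $k\to\infty$. □

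**Lemma 3.** *Let $G$ be an exponential sum, $H$ a surjective linear map with an integer matrix, and $O$ a non-empty relatively open subset of $\ker H$. There are an integer vector $z$, which is a positive multiple of a point of $O$, and a leader $v$ at $z$, such that for every $y$,*
$$\lim_{k\to\infty}G(kz+y)\,e^{-v\cdot(kz+y)}=\sum_{\xi:\ v+H^\top\xi\in S}\gamma_{v+H^\top\xi}\,e^{\xi\cdot Hy}.$$

**Proof:** Choose a rational point of $O$ outside all hyperplanes $(u-u')^\perp$, with $u,u'\in S$, that do not contain $\ker H$. Scale it to an integer vector $z$, and let $v$ lead at $z$. The leaders at $z$ are exactly the $u\in S$ with $u-v\in(\ker H)^\perp=\operatorname{im}H^\top$. All other terms vanish in the limit. □

For nonnegative vectors, let
$$D(q\|p)=\sum_s\Big(q_s\log\frac{q_s}{p_s}-q_s+p_s\Big),$$
with the usual conventions at zero. Each term is at least $(\sqrt{q_s}-\sqrt{p_s})^2$. By the log-sum inequality, merging coordinates does not increase $D$. Let
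$$\Sigma=\{-1,0,1\}^2\setminus\{0\},\qquad Q_+=(0,\infty)^2,\qquad Q_-=\{w\in\mathbb R^2\setminus\overline{Q_+}:w_1w_2(w_1-w_2)\ne0\}.$$

**Lemma 4 (corner lemma).** *For every $M>0$ there is a $\delta>0$ with the following property. Let $p,q\in\mathbb R_{\ge0}^\Sigma$ satisfy*
$$\sum_sq_s\le M,\qquad\sum_sq_s\,s=0,\qquad\sum_sq_s(\zeta\cdot s)^2\ge\frac{|\zeta|^2}M\ \text{ for all }\zeta\in\mathbb R^2,\qquad D(q\|p)\le\delta.$$
*Put $Z(u)=\sum_sp_se^{u\cdot s}$. Then no exponential sum $G$ with all its exponents in $\Gamma=\{u:Z(u)=Z(0)\}$ satisfies both $G\ge0$ on $Q_+\cap\mathbb Z^2$ and $G\le0$ on $Q_-\cap\mathbb Z^2$.*

**Proof:** Suppose there are counterexamples with $\delta\to0$. Along a subsequence, $q$ and $p$ converge to the same vector. The functions $Z$ then converge locally uniformly, with their derivatives, to a function $Z_\infty$ that has zero gradient and positive definite Hessian at $0$.

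The map $\Psi(u)=(e^{4u_1-2u_2},e^{-2u_1+4u_2})$ is an orientation-preserving diffeomorphism of $\mathbb R^2$ onto $(0,\infty)^2$. The function $Z_\infty\circ\Psi^{-1}$ has zero gradient and positive definite Hessian at $(1,1)$. So on some closed disc $\Delta$ centered at $(1,1)$, its Hessian is positive definite and its boundary values exceed its value at the center. Fix a counterexample late enough in the sequence that $Z\circ\Psi^{-1}$ has these two properties and $Z$ is strictly convex.

The set $C=\{u:Z(u)\le Z(0)\}$ is convex. Its image $\Psi(C)$ is connected, contains $(1,1)$ and misses $\partial\Delta$, so it lies in $\Delta$. Hence both $C$ and $\Psi(C)$ are compact and strictly convex. The sum $G$ has at least two terms, since a single term has constant nonzero sign. So $\Gamma=\partial C$ is a smooth closed curve with outward normal $\nabla Z$.

Let $u^{\rm r}$ be the rightmost point of $\Gamma$ and $u^{\rm t}$ its top point. Each exponent $u$ of $G$ dominates at $\nabla Z(u)$. By Lemma 2, the exponents with $\gamma_u>0$ lie on the open counterclockwise arc from $u^{\rm r}$ to $u^{\rm t}$, and those with $\gamma_u<0$ lie on the other open arc.

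The vector $u^{\rm r}-u^{\rm t}$ has signs $(+,-)$, and therefore so does $\Psi(u^{\rm r})-\Psi(u^{\rm t})$. The line through these two images thus has an equation $\lambda_1X_1+\lambda_2X_2=1$ with $\lambda_1,\lambda_2>0$. Since $\Psi(C)$ is strictly convex and $\Psi$ preserves orientation, the first arc maps strictly above this line and the second strictly below it. Consequently
$$G(1,1)-\lambda_1G(5,-1)-\lambda_2G(-1,5)=\sum_u\gamma_ue^{u_1+u_2}\big(1-\lambda_1\Psi_1(u)-\lambda_2\Psi_2(u)\big)<0.$$
But the sign conditions on $G$ make the left side nonnegative. □

**Lemma 5.** *Suppose integers $t(g,X)$ are given for all $g\in X\subseteq\mathcal A$ with $|X|\ge2$, and $\sum_{g\in X}t(g,X)=0$ for each $X$. Then some $y\in\mathbb Z^{\mathcal L}$ has $N_y(g,X)=t(g,X)$ for all these pairs.*

**Proof:** Given distinct $g,g'\in X$, take a ranking that lists $\mathcal A\setminus X$, then $g$, then $g'$, then the rest. Give it weight $1$, and give weight $-1$ to the ranking with $g$ and $g'$ swapped. This moves one unit from $g'$ to $g$ at $X$, and it affects only subsets of $X$. Use these moves to fix the sets in order of decreasing size. □

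Take $\delta$ from Lemma 4 with $M=184$. Fix $0<\varepsilon\le1/16$ with $2944\varepsilon^2\le\delta$, and an integer $K>92\lceil23/\varepsilon\rceil$. Let $m_0=3K+4$.

Suppose a nontrivial finite BE satisfies the hypothesis of the theorem. Choose $a,b$ such that $F=E_b-E_a$ is not identically zero on $\Omega$. After merging equal terms, $F$ agrees on $\Omega$ with an exponential sum whose exponents are the logarithms of strictly positive probability distributions on $\mathcal L$. Name $3K+2$ other alternatives $c_0,\dots,c_{2K},d_0,\dots,d_K$.

*Step 1: two sequences of eliminations.* Let $A_i=\mathcal A\setminus\{c_0,\dots,c_{i-1}\}$ and $B_j=\mathcal A\setminus\{d_0,\dots,d_{j-1}\}$. For every $X$ with $|X|\ge2$ we specify a non-empty set $T(X)\subsetneq X$ of alternatives at risk of elimination:
$$\begin{aligned}
T(A_0)&=\{c_0,\dots,c_{2K},d_0,\dots,d_K\},\\
T(A_i)&=\{c_i,\dots,c_{2K},d_1,\dots,d_K\}\quad(1\le i\le2K),& T(A_{2K+1})&=\{b\},\\
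T(B_j)&=\{d_j,c_1,\dots,c_K\}\quad(1\le j\le K),& T(B_{K+1})&=\{a\}.
\end{aligned}$$
For any other $X$ containing both $a$ and $b$, let $T(X)=\{a\}$ if $d_0\in X$, and $T(X)=\{b\}$ otherwise. For all remaining $X$, let $T(X)$ be a single alternative other than $a$ and $b$.

The comparisons inside these sets are given by the following linear forms, which we call *tests*:
$$\begin{aligned}
h_{i,g}(x)&=N_x(g,A_i)-N_x(c_i,A_i)&&(0\le i\le2K,\ g\in T(A_i)\setminus\{c_i\}),\\
h'_{j,l}(x)&=N_x(c_l,B_j)-N_x(d_j,B_j)&&(1\le j,l\le K).
\end{aligned}$$
Write $*$ for the test $(0,d_0)$, $I$ for the set of other tests in the first line, and $J$ for those in the second. Let $h(x)$ be the vector of all tests. On a single ranking, each test takes a value in $\{-1,0,1\}$. By Lemma 5, every integer vector is $h(y)$ for some integer $y$; the entries $t(a,X)$ can be used to make the sums zero.

A real vector $w$ of test values orders each $T(X)$. Starting from $\mathcal A$, repeatedly delete the lowest member of $T(X)$. Let $U_a$ and $U_b$ be the open cones of those $w$ for which the lowest member is unique in every round and the survivor is $a$ or $b$, respectively. Following $A_0,A_1,\dots$ to the end elects $a$. Following $A_0,B_1,B_2,\dots$ to the end elects $b$. A first deletion other than $c_0$ or $d_0$ elects $b$, and leaving either sequence later reverses its outcome. Thus:

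**(U1)** Suppose $w_*>0$. If all $I$-coordinates are positive, then $w\in U_a$. If they are all nonzero, some are negative, and the negative ones are distinct, then $w\in U_b$. In particular, if any $I$-coordinate is at most $0$, then $w\in\overline{U_b}$.

**(U2)** Suppose $w_*<0$ and $w_*<w_{0,g}$ for all $(0,g)\in I$. Then the same statements hold with $J$ in place of $I$, and with $a$ and $b$ exchanged.

Let $O$ be the set of $z\in\Omega\cap\ker h$ such that $N_z(g,X)<N_z(g',X)$ whenever $g\in T(X)$ and $g'\in X\setminus T(X)$. It is non-empty: apply Lemma 5 with the value $-|X\setminus T(X)|$ on $T(X)$ and $|T(X)|$ elsewhere, and add many copies of every ranking.

Apply Lemma 3 to $F$, $h$ and $O$. If $y$ is integral and $h(y)\in U_a$, then for all large $k$ the vector $kz+y$ is a full tie-free profile with STV winner $a$. So $F(kz+y)\ge0$ for all large $k$. The case of $U_b$ is symmetric. In the limit we obtain an exponential sum $G(w)=\sum_{u\in S}\gamma_ue^{u\cdot w}$ with
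$$G\ge0\text{ at the integer points of }U_a,\qquad G\le0\text{ at the integer points of }U_b.\tag{4}$$
Here $0\in S$, and the exponents correspond to distinct positive probability distributions $p_u(V)=p_0(V)e^{u\cdot h(V)}$. For $x\in\Omega$ and $u,v\in S$,
$$D(x\|p_v)-D(x\|p_u)=(u-v)\cdot h(x).\tag{5}$$
Taking $x=p_u$ shows that each $u\in S$ dominates at $h(p_u)$.

*Step 2: a pair of distributions.* Take a generic point $w$ with $w_*=0$ and all other coordinates positive. The leaders at $w$ differ only in coordinate $*$. Let $u$ and $u'$ be the leaders with the largest and the smallest such coordinate. Increasing $w_*$ slightly gives a point of $U_a$ where $u$ dominates. Decreasing it slightly gives a point of $U_b$ where $u'$ dominates. So $\gamma_u>0>\gamma_{u'}$ by Lemma 2.

Put $\pi=p_u$ and $\pi'=p_{u'}$. Then $\pi'(V)=\pi(V)e^{-\lambda h_*(V)}$ for some $\lambda>0$. Let $\mu(g)$ and $\mu'(g)$ be the probabilities that $g$ is ranked first under $\pi$ and $\pi'$. Both distributions have total mass one, so
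$$\mu(d_0)e^{-\lambda}+\mu(c_0)e^{\lambda}=\mu(d_0)+\mu(c_0).$$
Hence $\mu(d_0)=e^\lambda\mu(c_0)$. It follows that $h_*(\pi)>0$, and that $\mu'$ is $\mu$ with the values at $c_0$ and $d_0$ exchanged.

Since $u$ dominates at $h(\pi)$ and $\gamma_u>0$, Lemma 2 and (U1) show that *all tests in $I$ are positive at $\pi$*. So $c_0$ is strictly lowest in $T(A_0)$ under $\mu$, and $d_0$ is strictly lowest under $\mu'$. Lemma 2 and (U2) then show that *all tests in $J$ are positive at $\pi'$*.

*Step 3: the tallies grow slowly.* Let $\ell_i=N_\pi(c_i,A_i)$ and $Y=\ell_K$. For $0\le i\le l\le2K$,
$$\mu(c_i)\le\ell_i\le N_\pi(c_l,A_i)\le\ell_l.\tag{6}$$
In particular, $\mu(c_i)\le Y$ for $i\le K$.

Put $\sigma_j=KY+\sum_{t<j}\mu'(d_t)$. For $1\le j\le K$, the tests in $J$ give
$$K\mu'(d_j)\le\sum_{l=1}^KN_{\pi'}(c_l,B_j)\le\sigma_j.$$
Also $K\mu'(d_0)=K\mu(c_0)\le\sigma_0$. Therefore $\sigma_{K+1}\le(1+1/K)^{K+1}KY\le4KY$, and so $\sum_{j=1}^K\mu(d_j)\le3KY$.

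Next put $\tau_i=3KY+\sum_{t<i}\mu(c_t)$. For $0\le i\le2K$, the tests in $I$ give
$$K\mu(c_i)\le K\ell_i\le\sum_{j=1}^KN_\pi(d_j,A_i)\le\tau_i.$$
Therefore $\tau_i\le3KY(1+1/K)^{2K}$, and
$$\ell_i\le3e^2Y\le23Y\qquad(0\le i\le2K).\tag{7}$$

A ranking counted for some $c_l$ at $A_K$ has one of $c_0,\dots,c_{2K}$ as its first choice. By (6),
$$\sum_{i=0}^{2K}\mu(c_i)\ge\sum_{l=K}^{2K}N_\pi(c_l,A_K)\ge(K+1)Y.$$
Call $i\in\{1,\dots,2K\}$ *heavy* if $\mu(c_i)\ge Y/4$. Index $0$ contributes at most $Y$ to this sum, and the other non-heavy indices contribute at most $KY/2$. By (7), at least $K/46$ indices are heavy. By the choice of $K$ and the pigeonhole principle, there are heavy $j<k<l$ with $\ell_l-\ell_j\le\varepsilon Y$. Then (6) gives
$$h_{j,c_k}(\pi),\ h_{j,c_l}(\pi)\in[0,\varepsilon Y].$$

*Step 4: a nearby corner.* Let $x(t_1,t_2)$ be obtained from $\pi$ by multiplying the weights of the rankings headed by $c_k$ by $1+t_1$, and of those headed by $c_l$ by $1+t_2$. This leaves $h_*$ unchanged. It adds $t_1\mu(c_k)$ to $h_{j,c_k}$, and $t_2\mu(c_l)$ to $h_{j,c_l}$.

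Minimize $h_{j,c_k}+h_{j,c_l}$ over the polyhedron of pairs $(t_1,t_2)$ at which all tests in $I$ are nonnegative. The polyhedron contains $0$, and the objective has compact sublevel sets on it. So the minimum is attained at a vertex. Let $x$ be the corresponding weight vector.

Both summands lie in $[0,2\varepsilon Y]$ at $x$, so $|t_1|,|t_2|\le8\varepsilon\le1/2$. In particular, $\pi/2\le x\le2\pi$. Using $(1+t)\log(1+t)-t\le t^2$ and (7),
$$D(x\|\pi)\le2\cdot23Y\cdot(8\varepsilon)^2\le\delta Y.\tag{8}$$

Because $x$ comes from a vertex, two distinct tests $\alpha=(i,g)$ and $\beta=(i',g')$ of $I$ vanish at $x$, and neither is constant in $(t_1,t_2)$. Order them so that $i\le i'$. For $s\in\Sigma$, let
$$q_s=\frac1Y\sum_{V:\ (h_\alpha(V),h_\beta(V))=s}x_V.$$
We check that $q$ meets the first three conditions of Lemma 4. Both tests vanish, so $\sum_sq_s\,s=0$. By (7) and $x\le2\pi$, each test is nonzero on a weight of at most $2\cdot46Y$. So $\sum_sq_s\le184$.

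For the third condition, let $\nu=N_x(c_i,A_i)=N_x(g,A_i)$. We claim that $\nu\ge Y/8$. Since $\alpha$ is not constant, it is nonzero on some ranking headed by $c_n$, where $n\in\{k,l\}$. The rankings headed by $c_n$ have weight at least $Y/8$ in $x$. If $i\le n$, then $c_n\in\{c_i,g\}$ and the claim follows. If $i>n$, then
$$\nu\ge N_x(c_i,A_n)\ge N_x(c_n,A_n)\ge Y/8.$$

Now pick $g''\in\{c_{i'},g'\}\setminus\{c_i,g\}$. This is possible because $g'\ne g$ when $i=i'$, and $c_i\notin A_{i'}$ when $i<i'$. Then $(i,g'')\in I$. So the rankings counted for $g''$ at $A_i$ have weight at least $\nu$, and on them $h_\alpha=0$ and $|h_\beta|=1$. The rankings counted for $c_i$ at $A_i$ have weight $\nu$, and on them $h_\alpha=-1$ and $|h_\beta|\le1$. Hence
$$\sum_sq_s(\zeta\cdot s)^2\ge\frac18\Big(\zeta_2^2+\max(|\zeta_1|-|\zeta_2|,0)^2\Big)\ge\frac{|\zeta|^2}{24}.$$

*Step 5: the contradiction.* Apply Lemma 3 to $G$ and the projection $H(w)=(w_\alpha,w_\beta)$. As the open set, take the points of $\ker H$ near $h(x)$ at which coordinate $*$ and all coordinates in $I\setminus\{\alpha,\beta\}$ are positive. Choose the neighborhood so small that every leader at such a point also leads at $h(x)$.

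We obtain a leader $v$ at $h(x)$ and an exponential sum $G'$ on $\mathbb R^2$. By (4) and (U1), $G'\ge0$ on $Q_+\cap\mathbb Z^2$ and $G'\le0$ on $Q_-\cap\mathbb Z^2$.

Define $p\in\mathbb R_{\ge0}^\Sigma$ from $p_v$ in the same way that $q$ was defined from $x$. For each exponent $\xi$ of $G'$, both $p_v$ and $p_{v+H^\top\xi}$ have total mass one, and they agree on the rankings with $h_\alpha=h_\beta=0$. So $\sum_sp_se^{\xi\cdot s}=\sum_sp_s$. Finally, merging coordinates, dropping the term for $s=0$, and using (5) and (8),
$$D(q\|p)\le\frac{D(x\|p_v)}Y\le\frac{D(x\|\pi)}Y\le\delta.$$
This contradicts Lemma 4 and proves the theorem. □

A trivial rule disagrees with STV on every full tie-free profile. We therefore obtain the following.

**Corollary 3.** *For $m\ge m_0$, every finite BE differs from STV on infinitely many tie-free profiles. In particular, no refinement of STV is a finite BE.*

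## 6 Future Work

Several questions remain open. What is the least $m_0$ in Theorem 3, and does the theorem hold for infinite parameter spaces? Can the corner lemma decide the questions in [13] about refinements of ranked pairs and Copeland$_\alpha$? Is responsiveness needed in Corollary 1, and is the hyperplane assumption needed in Theorem 2?
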